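# A Short Proof of Clean Generalization and Robust Overfitting in Adversarial Training from the View of Sample Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained networks often classify clean test data and perturbed training data well, yet fail on perturbed test data. Li and Li (2025) named this *clean generalization and robust overfitting (CGRO)*. Their main theorem derives it from the training dynamics of a two-layer convolutional network. We give a short proof for every odd activation degree $q\ge3$. *First*, we attach to each sample a *clock*, its cumulative loss derivative, and bound it by the blow-up time of a scalar recursion. *Next*, we derive the theorem from this bound, with no convergence analysis. *Finally*, we show that the theorem is false as printed, so the statement we prove is a corrected one. We indicate which corrections are forced and which restrictions may be removable.

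## 1 Introduction

Small, deliberately chosen perturbations can fool accurate neural networks (Szegedy et al., 2014). The standard remedy is adversarial training (Madry et al., 2018). Much of the robustness it achieves fails to transfer to test data, although clean accuracy does transfer (Rice et al., 2020).

Li and Li (2025, Theorem 5.9) explain this in a model where each input has one signal patch and several noise patches. The network learns enough signal to classify clean data, and it fits the adversarial examples by memorizing their noise. There are *two reasons* to revisit this theorem.

*First*, its proof is long. It carries two induction hypotheses through three phases, with a further induction for the interaction between noise patches. It then establishes a Łojasiewicz inequality and a convergence rate. The rate bounds the cumulative loss derivative, and this bound closes the induction.

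*Second*, its hypotheses admit parameters for which the conclusion fails, and a simpler argument makes the missing conditions visible. We therefore ask:

> *Can the cumulative loss derivative be bounded directly, before anything is known about convergence?*

Our contributions are the following.

- In Section 3, we recall the model.
- In Section 4, we obtain such a bound (Lemma 4.6) and deduce the corrected theorem (Theorem 4.3). Each lemma uses only earlier ones, and no induction hypothesis is shared between them.
- In Section 5, we give counterexamples to the printed statement (Proposition 5.1) and describe the parameters that we leave unresolved.

## 2 Additional Related Work

**Dynamics of Robust Overfitting.** The proof of Li and Li (2025) is written for cubic activation and is the only one we know. It follows the scheme of Jelassi and Li (2022) and uses the tensor power method of Allen-Zhu and Li (2020). Lee and Chung (2026) give a staged analysis of a related model with $O(\log d)$ unlearnable samples. They show that at least one sample is memorized, whereas here all samples must be.

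**Signal-Noise Decompositions.** We borrow from Cao et al. (2022) the monotone coefficients $\rho$ and the idea that the logistic tail stops them at logarithmic height. Their memorization analysis needs the initialization to dominate all interactions between noise patches. This fails here when the noise has norm at most one.

**Power Recursions.** Our scalar tool is the discrete Bihari–LaSalle inequality, as used by Ben Arous et al. (2021) and Oko et al. (2024). The two steps that we have not seen elsewhere are the $\ell_q$ estimate of Lemma 4.5 and the counting argument of Lemma 4.6.

## 3 Preliminaries

### 3.1 Notations

We fix an odd integer $q\ge3$ and let $d\to\infty$. We write $A\ll B$ if $A\le d^{-c}B$ for some constant $c>0$ and all large $d$, so this relation absorbs logarithmic factors. Tildes hide powers of $\log d$, and $\operatorname{polylog}(d)$ lies between $1$ and such a power. "With high probability" (w.h.p.) means with probability $1-o(1)$. We put
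$$\psi(z)=\frac1{1+e^z},\qquad \Phi(z)=\frac{z^{2-q}}{q-2}\quad(z>0),\qquad \Phi(\infty)=0.$$

### 3.2 Problem Setup

**Definition 3.1** (Data). The label $y$ is uniform on $\{\pm1\}$. The input $X$ consists of $P\ge2$ patches in $\mathbb R^d$. One patch equals $\alpha yw^*$, where $\|w^*\|_2=1$. The others are independent samples from $\mathcal N(0,\sigma_p^2(I-w^*w^{*\top}))$.

**Definition 3.2** (Network). With tied weights, the $\mathrm{ReLU}^q$ network of Li and Li is
$$f_W(X)=\sum_{r=1}^m\sum_{j=1}^P\langle w_r,X[j]\rangle^q ,$$
initialized with independent $w_r^{(0)}\sim\mathcal N(0,\sigma_0^2I)$.

**Definition 3.3** (Training). Let $\mathbb A(X)$ be the set of inputs obtained by adding $bw^*$, $|b|\le\delta$, to the signal patch. Given $N$ independent samples, each iteration chooses $X_i^{\rm adv}\in\mathbb A(X_i)$ minimizing $y_if_W$. It then takes a gradient step of size $\eta$ on
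$$\frac1N\sum_{i=1}^N\Big[(1-\lambda)\log\big(1+e^{-y_if_W(X_i)}\big)+\lambda\log\big(1+e^{-y_if_W(X_i^{\rm adv})}\big)\Big].$$

As in the original proof, we omit a factor $1/2$ from $f_W$, which amounts to rescaling $\alpha,\sigma_p,\delta$ by $2^{-1/q}$. The set $\mathbb A$ is the original perturbation range for the $\ell_2$ norm, or for any $\ell_p$ norm with $\|w^*\|_p=1$.

A sample counts as a *clean error* if $yf_W(X)\le0$. It counts as a *robust error* if $yf_W\le0$ somewhere on $\mathbb A(X)$.

## 4 Analyzing Adversarial Training through Sample Clocks

### 4.1 Parameter Setting

**Assumption 4.1** (Li and Li, 2025, Assumption 5.7). For constants $c_\alpha,c_p\in(0,1)$ with $c_\alpha+c_p>1/2$,
$$\alpha=\Theta(d^{c_\alpha}),\quad \sigma_p=\Theta(d^{-c_p}),\quad m=\Theta(N)=\operatorname{poly}(d),\quad P=\operatorname{polylog}(d),$$
$$\sigma_0=\frac{\operatorname{polylog}(d)}{\sqrt d},\quad 1-\frac\delta\alpha=\frac1{\sqrt d\operatorname{polylog}(d)},\quad \frac1{\operatorname{poly}(d)}\le\lambda<1,\quad 0<\eta\le\frac1{\operatorname{poly}(d)}.$$

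Let $s=\sigma_p\sqrt d$ be the typical norm of a noise patch, so that $s\ll\alpha$. The polynomials above cannot be arbitrary, and we constrain them as follows.

**Assumption 4.2** (Added Conditions).

- **(A1)** The initialization and the step are small: $m(\alpha\sigma_0)^q\ll1$ and $\eta\alpha^2\ll1$.
- **(A2)** The attacked signal is weak: $N(\alpha-\delta)^q\ll s^q(\alpha\sigma_0)^{q-2}$.
- **(A3)** The clean signal is strong: $s^q\ll(1-\lambda)N\alpha^q$.
- **(A4)** The model is over-parameterized: $\log^3d\le N\ll\sqrt d\,\min\{1,s\}$, and $m\ge25N$ if $c_p\ge1/2$.

**Discussion of the Conditions.** Take $N=\Theta(d^{c_N})$ with $c_N>0$, $m\ge25N$, $\eta\le1/d$ and $\lambda\le1-1/N$. Then Assumption 4.2 reduces to
$$c_N<\min\Big\{q\big(\tfrac12-c_\alpha\big),\ \ 1+\tfrac q2-2c_\alpha-qc_p,\ \ \tfrac12,\ \ 1-c_p\Big\}.\tag{1}$$

The original argument implicitly requires more of $N$. For $q=3$ and constant $\lambda$, its Theorem E.6 uses $\eta T(\alpha-\delta)^3=\tilde O(\sigma_p^2\sqrt d/\alpha)$. At the memorization time this reads $N\alpha^4=\tilde O(s^5\sqrt d)$. Its Lemma E.11 also uses $s=\tilde O(1)$. These two bounds imply (1).

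### 4.2 Main Results

Enumerate the signed noise patches $y_iX_i[j]$ as $\xi_1,\dots,\xi_n$, where $n=N(P-1)$. Let $i(k)$ be the sample containing patch $k$. Learning of the true and spurious features is measured by
$$\mathcal U=\sum_r\langle w_r,w^*\rangle^q,\qquad \mathcal V_i=\sum_r\sum_{k:\,i(k)=i}\langle w_r,\xi_k\rangle^q .$$

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, let $K>0$ be any constant, and put $T_1=N/(\lambda\eta s^q\sigma_0^{q-2})$. W.h.p., for every $T$ with $T_1\le T\le d^K/\eta$:*

1. *the true feature is partially learned: $\mathcal U^{(T)}=\Theta(\alpha^{-q}\log d)$;*
2. *every sample is memorized: $\frac12+\log(T/T_1)\le\mathcal V_i^{(T)}\le O(\log d)$ for all $i$;*
3. *the clean test error is $o(1)$, the robust training error is $0$, and the robust test error is at least $\frac12-o(1)$.*

**Remark 4.4.** The printed theorem claims the orders $\Theta(\alpha^{-q})$ and $\Theta(1)$, although its lemmas give them only up to logarithmic factors. Proposition 5.1 shows that such factors are unavoidable. It also shows that the robust training error must refer to $\mathbb A$, as it does in the original proof. The lower bound on the robust test error passes from $\mathbb A$ to the full $\delta$-ball by inclusion.

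### 4.3 Analysis of Learning Process

Put $x_r=\alpha\langle w_r,w^*\rangle$, $v_{rk}=\langle w_r,\xi_k\rangle$ and $S=\sum_rx_r^q=\alpha^q\mathcal U$. Sample $i$ has clean margin $S+\mathcal V_i$ and adversarial margin $\kappa S+\mathcal V_i$. Here $0<\kappa\le2^q$, and whenever $S>0$,
$$\kappa=\kappa_0:=(1-\delta/\alpha)^q\le d^{-q/2}.$$

Let $w_r^\perp$ be the part of $w_r$ orthogonal to $w^*$. One iteration is
$$x_r\leftarrow x_r+h_0x_r^{q-1},\qquad w_r^\perp\leftarrow w_r^\perp+s^{-2}\sum_kh_{i(k)}v_{rk}^{q-1}\xi_k,\tag{2}$$
where, with $\bar h=q\eta s^2/N$,
$$h_i=\bar h\big[(1-\lambda)\psi(S+\mathcal V_i)+\lambda\psi(\kappa S+\mathcal V_i)\big]\qquad(1\le i\le N),$$
$$h_0=\frac{q\eta\alpha^2}N\sum_{i=1}^N\big[(1-\lambda)\psi(S+\mathcal V_i)+\lambda\kappa\,\psi(\kappa S+\mathcal V_i)\big].$$

We define the *clock* of sample $i$, the accumulated noise coefficients, and their total mass by
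$$\tau_i^{(t)}=\sum_{u<t}h_i^{(u)},\qquad \rho_{rk}^{(t)}=\sum_{u<t}h_{i(k)}^{(u)}\big(v_{rk}^{(u)}\big)^{q-1},\qquad R_i=\sum_r\sum_{k:\,i(k)=i}\rho_{rk}^q .$$
Since $q-1$ is even, $x_r$, $S$, $\rho_{rk}$ and $R_i$ never decrease. Let $\nu=\sigma_0s$ be the initial scale of $v_{rk}$, and let $L=(K+3)\log d$. The following lemmas hold on one event of probability $1-o(1)$, for all $T\le d^K/\eta$.

**Lemma 4.5** (Noise Is Bounded and Almost Monotone). *For all $i$ and $t\le T$, we have $R_i^{(t)}\le2L$ and $|\mathcal V_i^{(t)}-R_i^{(t)}|\ll1$.*

The solution of $dz/d\tau=z^{q-1}$ blows up at $\tau=\Phi(z(0))$. By Lemma 4.5 no noise coordinate blows up. Hence any coordinate that follows this equation bounds the clock of its sample.

**Lemma 4.6** (Upper Bound of Clocks). *For all $i$, we have $\tau_i^{(T)}\le\Phi(\nu)$.*

This bound has two uses. It forces memorization, because the clock of an unmemorized sample runs at speed $\Omega(\lambda\bar h)$. It also limits the total contribution of the adversarial examples to the signal.

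**Lemma 4.7** (Upper Bound of Signal). *We have $S^{(T)}=O(\log d)$.*

Finally, the clean examples produce a large signal before any noise is memorized.

**Lemma 4.8** (Lower Bound of Signal). *Let $t_0=\lfloor\Phi(2\nu\log d)/(8\bar h)\rfloor$. Then $|\mathcal V_i^{(t)}|\ll1$ for all $i$ and $t\le2t_0$, and $S^{(t_0)}=\Omega(\log d)$.*

Condition (A2) is used only in Lemma 4.7, and (A3) only in Lemma 4.8. Appendix B proves the four lemmas and the theorem.

## 5 Analyzing the Limits of the Statement

**Proposition 5.1.** *Let Assumption 4.1 hold with $N\gg1$.*

- *(a) W.h.p., every $f_W$ has robust training error $1$ with respect to the full $\ell_2$-ball of radius $\delta$.*
- *(b) Under (A1)–(A4), w.h.p. no $T$ satisfies both $\mathcal U^{(T)}=O(\alpha^{-q})$ and $\mathcal V_1^{(T)}=\Omega(1)$.*
- *(c) Suppose $\sqrt m(\alpha\sigma_0)^q\gg1$, as happens if $c_\alpha\ge1/2$ or $N\ge d^q$. With probability $\Omega(1)$, $\mathcal U^{(T)}\gg\alpha^{-q}$ for all $T$.*
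- *(d) Suppose (A1), (A4), $\lambda=1/2$ and $2c_\alpha+qc_p\ge1+q/2$. W.h.p. no $T$ satisfies both $\mathcal U^{(T)}=\tilde O(\alpha^{-q})$ and $\mathcal V_1^{(T)}=\tilde\Omega(1)$.*
- *(e) Suppose (A1), (A2), (A4) and $\lambda=1-e^{-d}$. With probability at least $\frac12-o(1)$, $\mathcal U^{(T)}\ll\alpha^{-q}$ for all $T\le d^K/\eta$.*

For instance, (d) applies to $q=3$, $c_\alpha=0.3$, $c_p=0.7$ and $c_N=0.1$.

**Remark 5.2.** Parts (c), (d) and (e) show that none of (A1), (A2), (A3) can be deleted. Moreover, (1) permits polynomially many samples unless $c_\alpha\ge1/2$ or $2c_\alpha+qc_p\ge1+q/2$. Thus every pair $(c_\alpha,c_p)$ that we exclude admits a counterexample.

We do not claim that the thresholds in (A1)–(A3) are sharp, or that (A4) is necessary. In particular, we leave open sample sizes between (1) and the counterexamples, and widths $m<25N$ when $c_p\ge1/2$.

## 6 Conclusion

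The logistic loss keeps the noise coordinates bounded, and bounded coordinates force bounded clocks. The clock bound then yields both memorization of every sample and saturation of the signal. It replaces the coupled induction and the convergence analysis of the original proof.

## References

- Allen-Zhu, Z. and Li, Y. (2020). Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816.
- Ben Arous, G., Gheissari, R., and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*. arXiv:2003.10409.
- Cao, Y., Chen, Z., Belkin, M., and Gu, Q. (2022). Benign overfitting in two-layer convolutional neural networks. *NeurIPS*. arXiv:2202.06526.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.
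- Jelassi, S. and Li, Y. (2022). Towards understanding how momentum improves generalization in deep learning. *ICML*. arXiv:2207.05931.
- Lee, H. and Chung, H. W. (2026). Toward understanding adversarial distillation: Why robust teachers fail. *ICML*. arXiv:2605.21999.
- Li, B. and Li, Y. (2025). On the clean generalization and robust overfitting in adversarial training from two theoretical views: Representation complexity and training dynamics. *ICML*. arXiv:2306.01271.
- Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
- Oko, K., Song, Y., Suzuki, T., and Wu, D. (2024). Learning sum of diverse features: Computational hardness and efficient gradient-based training for ridge combinations. arXiv:2406.11828.
- Rice, L., Wong, E., and Kolter, Z. (2020). Overfitting in adversarially robust deep learning. *ICML*.
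- Szegedy, C. et al. (2014). Intriguing properties of neural networks. *ICLR*.

## A Preliminary Lemmas

Put $\gamma=1/\log d$, $\varepsilon=\gamma^3$, $\mu=\log d/\sqrt d$ and $G_{kl}=\langle\xi_k,\xi_l\rangle/s^2$. Conditions (A1) and (A4) and the choice of $L$ give
$$m\nu^q\ll1,\qquad n\mu\ll1,\qquad n\mu^2\ll\nu,\qquad h_0,\bar h=O(\eta\alpha^2)\ll1,\qquad T\eta\alpha^2e^{-L}\ll1.\tag{3}$$

**Lemma A.1** (Discrete Bihari–LaSalle). *Let $z_0,\dots,z_t>0$ and $a_0,\dots,a_{t-1}\ge0$.*

- *(i) If $z_{u+1}\le z_u+a_uz_u^{q-1}$ for all $u<t$, then $\Phi(z_t)\ge\Phi(z_0)-\sum_ua_u$.*
- *(ii) If $z_{u+1}\ge z_u+a_uz_u^{q-1}$ and $a_uz_u^{q-2}\le\varepsilon$ for all $u<t$, then $\sum_ua_u\le(1+\varepsilon)^{q-1}\Phi(z_0)$.*

*Proof.* The difference $\Phi(z)-\Phi(z+az^{q-1})=\int_z^{z+az^{q-1}}b^{1-q}\,db$ lies between $a(1+az^{q-2})^{1-q}$ and $a$. Sum over the steps, using that $\Phi$ is positive and decreasing. ∎

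**Lemma A.2** (Carbery and Wright, 2001). *If $F$ is a nonzero polynomial of degree at most $q$ in independent standard Gaussians, then $\mathbb P[|F|\le a(\mathbb EF^2)^{1/2}]\le Cqa^{1/q}$ for all $a>0$, where $C$ is absolute.*

**Lemma A.3** (Initialization). *There are independent standard Gaussians $\zeta_{rk}$ such that, w.h.p., for all $r,k,l$,*
$$|(G-I)_{kl}|\le\mu,\qquad |\zeta_{rk}|\le\log d,\qquad |v_{rk}^{(0)}-\nu\zeta_{rk}|\le\varepsilon\nu,$$
$$\|w_r^{(0)}\|_2\le2\sigma_0\sqrt d,\qquad |x_r^{(0)}|\le\alpha\sigma_0\log d,\qquad \max_rx_r^{(0)}\ge\alpha\sigma_0 .$$

*Proof.* The bound on $G$ is Bernstein's inequality. Given the data, $G$ is almost surely invertible and the vectors $v_r^{(0)}=(v_{rk}^{(0)})_k$ are independent $\mathcal N(0,\nu^2G)$. Set $\zeta_r=\nu^{-1}G^{-1/2}v_r^{(0)}$. Since $(G^{1/2}-I)^2\preceq(G-I)^2$, each coordinate of $v_r^{(0)}/\nu-\zeta_r$ has conditional variance at most $n\mu^2\ll1$. Gaussian tail bounds and a union bound give the remaining upper bounds. The final lower bound fails with probability $e^{-\Omega(m)}$. ∎

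## B Proof for Section 4

We work on the event of Lemma A.3. By (2), $v_{rk}=v_{rk}^{(0)}+\sum_lG_{kl}\rho_{rl}$, so
$$|v_{rk}-\nu\zeta_{rk}-\rho_{rk}|\le\varepsilon\nu+D_r,\qquad\text{where } D_r:=\mu\sum_l\rho_{rl}.\tag{4}$$
Also $x_r\ge x_r^{(0)}$ and $\|x^{(0)}\|_q\ll1$. The negative coordinates of $x$ therefore contribute $o(1)$ to $S$, and at all times
$$-o(1)\le S\le\|x\|_q^q\le S+o(1).\tag{5}$$

### B.1 Proof of Lemma 4.5

Let $\mathbf v_i$ and $\boldsymbol\rho_i$ collect the entries $v_{rk}$ and $\rho_{rk}$ with $i(k)=i$, so that $R_i=\|\boldsymbol\rho_i\|_q^q$. Suppose that $R_i\le2L$ for all $i$ up to time $t$. At these times, (4) and Minkowski's inequality give
$$\|\mathbf v_i-\boldsymbol\rho_i\|_q\le2(mP)^{1/q}\nu\log d+P\mu n(2L)^{1/q}\ll1 .$$
By Hölder's inequality,
$$|\mathcal V_i-R_i|\le q\|\mathbf v_i-\boldsymbol\rho_i\|_q\big(\|\mathbf v_i\|_q+\|\boldsymbol\rho_i\|_q\big)^{q-1}\ll1.$$

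Together with (5), this gives $h_i\le\bar h\min\{1,e^{1-R_i}\}$. One step raises $\|\boldsymbol\rho_i\|_q$ by at most $h_i\|\mathbf v_i\|_q^{q-1}=O(Lh_i)$. Summing from the last time $u\le t$ with $R_i^{(u)}<L$, we obtain
$$\|\boldsymbol\rho_i^{(t+1)}\|_q\le L^{1/q}+O(L\bar h)+O(LT\bar he^{-L})=L^{1/q}+o(1).$$
Hence $R_i^{(t+1)}\le2L$, and the lemma follows by induction. ∎

### B.2 Proof of Lemma 4.6

We first show that a coordinate bounds its clock, provided the other coordinates of the same filter stay away from blow-up.

**Lemma B.1.** *Let $1\le t\le T$ and $\zeta_{rk}\ge1$. Let $J$ be a set of patches containing $k$ such that*
$$\tau_{i(l)}^{(t-1)}\le\Phi\big(\nu(|\zeta_{rl}|+\gamma)\big)\quad\text{for all }l\notin J.$$
*Suppose that either $J=\{k\}$, or $c_p<1/2$ and $|J|\le P\log^3d$. Then $\tau_{i(k)}^{(t)}<\Phi(\nu(\zeta_{rk}-\gamma))$.*

*Proof.* We claim that at all times $u<t$,
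$$D_r\le\varepsilon(\nu+\rho_{rk}).\tag{6}$$

The times at which $\mu\sum_{l\in J}\rho_{rl}\le\varepsilon\nu/2$ form an initial interval. On it we prove $D_r\le\varepsilon\nu$ by induction. Assume this before time $u$, and let $l\notin J$. By (4), the sequence $z=\nu(|\zeta_{rl}|+2\varepsilon)+\rho_{rl}$ dominates $|v_{rl}|$ before time $u$. Lemma A.1(i) gives
$$\Phi(z^{(u)})\ge\Phi\big(\nu(|\zeta_{rl}|+2\varepsilon)\big)-\Phi\big(\nu(|\zeta_{rl}|+\gamma)\big)\ge\frac{(\gamma-2\varepsilon)\,\nu^{2-q}}{(2\log d)^{q-1}}.$$
Thus $\rho_{rl}^{(u)}=\tilde O(\nu)$, and $D_r^{(u)}\le\varepsilon\nu/2+\tilde O(n\mu\nu)\le\varepsilon\nu$.

By Lemma 4.5, every $\rho_{rl}$ is $\tilde O(1)$. If $c_p<1/2$, then $\mu\ll\nu$ and the interval contains all $u<t$. Otherwise $J=\{k\}$, and after the interval (3) gives
$$\varepsilon\rho_{rk}>\frac{\varepsilon^2\nu}{2\mu}\gg n\mu,\qquad\text{while}\qquad D_r=\tilde O(n\mu).$$
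This proves (6).

By (4) and (6), the positive sequence $z=\nu(\zeta_{rk}-2\varepsilon)+(1-\varepsilon)\rho_{rk}$ is at most $v_{rk}$ before time $t$. Its increments are therefore at least $(1-\varepsilon)h_{i(k)}z^{q-1}$. Since $\bar hz^{q-2}\ll1$, Lemma A.1(ii) yields
$$\tau_{i(k)}^{(t)}\le(1+O(\varepsilon))\,\Phi\big(\nu(\zeta_{rk}-2\varepsilon)\big)<\Phi\big(\nu(\zeta_{rk}-\gamma)\big).$$
The last step uses $\gamma/\zeta_{rk}\ge\gamma^2$ and $\varepsilon=o(\gamma^2)$. ∎

It remains to find such filters. Let $Q$ be the standard Gaussian tail function. Since $|(\log Q)'(\theta)|\le1+\theta$ for $\theta\ge0$,
$$Q(\theta\pm\gamma)=(1+o(1))\,Q(\theta)\qquad\text{uniformly for }1\le\theta\le O(\sqrt{\log d}).\tag{7}$$

**Case $c_p<1/2$.** Define $\theta\ge1$ by $Q(\theta)=\log^2d/m$. By (7) and Chernoff's bound, w.h.p. every patch $k$ has a filter $r$ with $\zeta_{rk}\ge\theta+\gamma$, and every set $J_r=\{l:|\zeta_{rl}|>\theta-\gamma\}$ has size at most $P\log^3d$.

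Suppose that $t\le T$ is the first time some clock reaches $\Phi(\nu\theta)$. Take a patch $k$ of that sample and its filter $r$. Lemma B.1 with $J=J_r$ gives a contradiction. So all clocks stay below $\Phi(\nu\theta)\le\Phi(\nu)$.

**Case $m\ge25N$.** Here each sample receives its own threshold. For $0\le j\le N+1$, define $\theta_j\in[1,\infty]$ by $Q(\theta_j)=j/(8n)$. A *profile* is a vector $(j_1,\dots,j_N)$ of nonnegative integers with sum $N$. Filter $r$ *blocks* this profile if, for some patch $k$,
$$\zeta_{rk}\ge\theta_{j_{i(k)}}+\gamma\qquad\text{and}\qquad|\zeta_{rl}|\le\theta_{j_{i(l)}+1}-\gamma\quad\text{for all }l\ne k.$$
These events are disjoint for different $k$. By (7), a given filter blocks a given profile with probability at least
$$(1-o(1))\Big(\sum_k\frac{j_{i(k)}}{8n}\Big)\Big(1-(2+o(1))\sum_l\frac{j_{i(l)}+1}{8n}\Big)=\frac1{16}-o(1).$$
There are at most $4^N$ profiles, the filters are independent, and $4^Ne^{-25N/17}\to0$. Hence w.h.p. every profile is blocked.

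Let $j_i^{(t)}$ be the largest $j\le N$ with $\Phi(\nu\theta_j)\le\tau_i^{(t)}$. These levels start at $0$ and never decrease. Suppose that their sum first becomes at least $N$ at a time $t\le T$. Choose a profile with $j_i^{(t-1)}\le j_i\le j_i^{(t)}$ for all $i$. Then
$$\tau_i^{(t-1)}<\Phi(\nu\theta_{j_i+1})\qquad\text{and}\qquad\tau_i^{(t)}\ge\Phi(\nu\theta_{j_i})\qquad\text{for all }i.$$
By the first inequality, Lemma B.1 applies to a blocking filter with $J=\{k\}$. Its conclusion contradicts the second inequality at $i=i(k)$. So every level stays below $N$, and $\tau_i^{(T)}<\Phi(\nu\theta_N)\le\Phi(\nu)$. ∎

### B.3 Proof of Lemma 4.7

By (2), one step raises $z=\|x\|_q$ by at most $h_0z^{q-1}$. We may assume that $S$ first reaches $L$ at some time $t_1\le T$. Then $z^{(t_1)}\le2L^{1/q}$ by (3) and (5).

Lemma 4.5 gives $\mathcal V_i\ge-1$. Therefore, whenever $S>0$,
$$h_0\le(1-\lambda)q\eta\alpha^2e^{1-S}+\kappa_0\frac{\alpha^2}{s^2}\sum_{i=1}^Nh_i.\tag{8}$$
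Over $t_1\le t<T$, the first term sums to $O(T\eta\alpha^2e^{-L})\ll1$. By Lemma 4.6 and (A2), the second sums to at most
$$\kappa_0\frac{\alpha^2}{s^2}N\Phi(\nu)=\frac{N(\alpha-\delta)^q}{(q-2)\,s^q(\alpha\sigma_0)^{q-2}}\ll1.$$
Lemma A.1(i) now gives $z^{(T)}\le3L^{1/q}$, so $S^{(T)}\le3^qL$. ∎

### B.4 Proof of Lemma 4.8

Let $M=\max\{2\nu\log d,\ \max_{r,k}|v_{rk}|\}$, which starts at $2\nu\log d$. Since $\sum_l|G_{kl}|\le2$, one step raises $M$ by at most $2\bar hM^{q-1}$. By Lemma A.1(i), $M\le4\nu\log d$ up to time $2t_0$. Hence $|\mathcal V_i|\le mPM^q\ll1$ up to that time.

For the second claim we may assume $S^{(t_0)}\le\log d$. Then (5) gives $\|x\|_q=\tilde O(1)$ up to time $t_0$. Apply Lemma A.1(ii) to a coordinate with $x_r^{(0)}\ge\alpha\sigma_0$:
$$t_0\,q\eta\alpha^2(1-\lambda)\,\psi(S^{(t_0)}+1)\le\sum_{t<t_0}h_0^{(t)}\le2\Phi(\alpha\sigma_0).$$
Since $t_0=\tilde\Theta\big(N/(\eta s^q\sigma_0^{q-2})\big)$, condition (A3) yields
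$$\psi(S^{(t_0)}+1)=\tilde O\Big(\frac{s^q}{(1-\lambda)N\alpha^q}\Big)\ll1.$$
Thus $S^{(t_0)}=\Omega(\log d)$. ∎

### B.5 Proof of Theorem 4.3

**True feature.** We have $t_0\le T_1\le T$, and $S$ never decreases. Lemmas 4.7 and 4.8 give $S^{(T)}=\Theta(\log d)$.

**Memorization.** The upper bound is Lemma 4.5. For $t\le T$ we have $\kappa S^{(t)}\le o(1)$ by Lemma 4.7, and $\mathcal V_i^{(t)}\le\mathcal V_i^{(T)}+o(1)$ by Lemma 4.5. Hence Lemma 4.6 gives
$$\lambda\bar hT\,\psi\big(\mathcal V_i^{(T)}+o(1)\big)\le\tau_i^{(T)}\le\Phi(\nu)=\frac{\lambda\bar hT_1}{q(q-2)}.$$
As $q(q-2)\ge3$ and $T\ge T_1$, we get $\mathcal V_i^{(T)}\ge\log(2T/T_1)-o(1)\ge\frac12+\log(T/T_1)$.

**Robust training error.** From now on all quantities are taken at time $T$. The smallest margin on $\mathbb A(X_i)$ is $\kappa_0S+\mathcal V_i>0$, so this error is $0$.

**Clean test error.** A fresh sample with signed noise patches $\xi'_1,\dots,\xi'_{P-1}$ has margin $S+\mathcal V$, where $\mathcal V=\sum_{r,j}\langle w_r^\perp,\xi_j'\rangle^q$. By (2) and Lemma A.3,
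$$\sigma_p\|w_r^\perp\|_2\le2\nu+2d^{-1/2}\sum_k\rho_{rk}.$$
Minkowski's inequality and Lemma 4.5 then give
$$\mathbb E|\mathcal V|\le O(P)\sum_r\big(\sigma_p\|w_r^\perp\|_2\big)^q\le O(P)\big(m^{1/q}\nu+nL^{1/q}d^{-1/2}\big)^q\ll1.$$
By Markov's inequality, the clean test error is at most $\mathbb E|\mathcal V|/S=o(1)$.

**Robust test error.** Since $\mathcal V$ is symmetric, this error equals
$$\mathbb P[\mathcal V\le-\kappa_0S]=\tfrac12-\tfrac12\,\mathbb P\big[|\mathcal V|<\kappa_0S\big].$$
Let $H=\sum_r(w_r^\perp)^{\otimes q}$. Memorization forces this tensor to be large:
$$\frac N2\le\sum_i\mathcal V_i=\Big\langle H,\sum_k\xi_k^{\otimes q}\Big\rangle\le\|H\|_F\,s^q\Big(\sum_{k,l}G_{kl}^q\Big)^{1/2}\le\|H\|_F\,s^q\sqrt{2n}.$$
The variable $\mathcal V$ is a sum of $P-1$ independent centered terms $\langle H,\xi_j'^{\otimes q}\rangle$. The degree-$q$ Hermite component of each has variance $q!\,\sigma_p^{2q}\|H\|_F^2$, so $\mathbb E\mathcal V^2\ge q!\,Nd^{-q}/8$. Since $\kappa_0S=O(d^{-q/2}\log d)$ and $N\ge\log^3d$, Lemma A.2 gives
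$$\mathbb P\big[|\mathcal V|<\kappa_0S\big]=O\big((\log d/\sqrt N)^{1/q}\big)=o(1).\qquad∎$$

## C Proof for Section 5

**(a)** Replace the signal patch by $\alpha yw^*/2$, one noise patch by $-\alpha yw^*/2$, and all other patches by $0$. Every $f_W$ vanishes at the resulting input, because $q$ is odd. W.h.p. all training noise patches have norm at most $2s$. The squared distance moved is then at most $\alpha^2/2+4Ps^2<\delta^2$.

**(b)** By Lemma 4.8, $|\mathcal V_1^{(T)}|\ll1$ for $T\le t_0$, and $S^{(T)}=\Omega(\log d)$ for $T\ge t_0$.

**(c)** By the central limit theorem, $S^{(0)}\ge\sqrt m(\alpha\sigma_0)^q$ with probability $\Omega(1)$. By (2), $S$ never decreases, whatever the parameters.

**(d)** Condition (A3) holds, so Lemma 4.8 applies. A time $T$ with both properties must exceed $2t_0$, and so $S=\tilde O(1)$ up to time $2t_0$. For $t_0\le t<2t_0$ the adversarial margins are $o(1)$, which gives $h_0=\Omega(\eta\alpha^2\kappa_0)$.

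Since $S^{(t_0)}\ge1$, some coordinate has $x_r^{(t_0)}\ge m^{-1/q}$. Lemma A.1(ii) applied to it gives $t_0\eta\alpha^2\kappa_0=O(m^{1-2/q})$. This contradicts
$$t_0\eta\alpha^2\kappa_0=\tilde\Theta\big(Nd^{\,2c_\alpha+qc_p-1-q/2}\big)=\tilde\Omega(m).$$

**(e)** With probability $1/2$ we have $S^{(0)}>0$, and then $S>0$ at every step. By (8), Lemma 4.6 and (A2), we get $\sum_{t<T}h_0^{(t)}\ll1$. Since $\|x^{(0)}\|_q\ll1$, Lemma A.1(i) gives $\|x^{(T)}\|_q\le2\|x^{(0)}\|_q$. Hence $S^{(T)}\ll1$. ∎
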